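# The Debiased Spatial Whittle Posterior: Sharp Conditions for Asymptotic Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Debiased Spatial Whittle likelihood can replace the exact likelihood in Bayesian inference. A zero-mean stationary Gaussian field, with log spectral density in a Hölder ball of smoothness $\alpha$, is observed at an arbitrary set of $n$ sites of $\mathbb Z^d$, $d\ge2$. We compare the exact posterior with the posterior built from the zero-padded debiased likelihood, in total variation averaged over the prior. This distance tends to zero, uniformly over all priors on the ball, under two explicit conditions on the sampling pattern. One limits the number of boundary sites. The other limits the pairs of observations lost at lags up to the minimax testing bandwidth. For non-degenerate patterns both conditions are also necessary. On a growing convex domain they hold exactly when $\alpha>3/2$ for $d=2$, and $\alpha>d(d-1)/2$ for $d\ge3$. Without zero padding, the threshold on a cube rises to $d^2/2$.

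## 1. Introduction

Exact Gaussian likelihoods are expensive for large spatial data sets, and the Fourier approximation of Whittle (1954) is a standard substitute. In two or more dimensions its edge bias is at least as large as the sampling error (Guyon, 1982; Dahlhaus and Künsch, 1987). Guillaumin et al. (2022), extending Sykulski et al. (2019), remove this bias by fitting the periodogram to its expectation under the actual sampling pattern. Their Debiased Spatial Whittle likelihood needs only fast Fourier transforms. Their theory concerns its optimiser, in models with a fixed number of parameters.

A likelihood is also used for credible sets, model comparison and nonparametric inference, and these depend on its whole shape. Goodwin et al. (2025) adjust the debiased likelihood to calibrate parametric posteriors. Walbert et al. (2026) assess uncertainty through the covariance of the periodogram. Both treat the criterion as a quasi-likelihood. This leaves a basic question open: when does it give the same inferences as the exact likelihood?

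We answer this question for Gaussian fields in dimension $d\ge2$ whose log spectral density lies in an $\alpha$-Hölder ball. Let $\partial S$ be the boundary of the set $S$ of $n$ observed sites. Let $c_g(u)$ be the fraction of these sites whose translate by $u$ is also observed. The zero-padded debiased posterior and the exact posterior merge in prior-averaged total variation, uniformly over all priors, if
$$
|\partial S|=o\big(n^{2\alpha/(2\alpha+d)}\big)\qquad\text{and}\qquad \sum_{|u|\le n^{2/(4\alpha+d)}}\{1-c_g(u)\}^2\to0 .
$$
Under a non-degeneracy assumption on $S$, the converse holds too. The first condition involves the minimax estimation rate, and the second involves the minimax testing bandwidth. They correspond to two different ways in which the approximation fails.

The closest earlier theory is for fully observed time series. Choudhuri et al. (2004) prove contiguity of the Whittle and exact measures, which transfers posterior consistency but does not show that the posteriors agree. Golubev et al. (2010) prove equivalence with Whittle's model in Le Cam's sense, and Butucea et al. (2024) treat locally stationary series. Such equivalence permits a randomised transformation of the data, so it does not validate the approximate likelihood evaluated at the data themselves. We know of no earlier published result that identifies a spatial Whittle-type posterior with the exact one for general nonparametric priors.

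Section 2 sets out the model and Section 3 defines the two posteriors. Section 4 introduces the conditions on the sampling pattern. Section 5 states the results, and Section 6 discusses their scope. The longer proofs are in the Appendix.

## 2. Notation and assumptions

Integrals are over the torus $[0,2\pi)^d$ with normalised Lebesgue measure. Functions on the torus are real and even, and $q(\omega)=\sum_uq_ue^{-iu\cdot\omega}$. For a lag $u\in\mathbb Z^d$, $|u|$ is the maximum norm. For other vectors, $|x|$ is the Euclidean norm.

The observed sites form a deterministic set $S=S_n\subset\mathbb Z^d$ of cardinality $n\to\infty$, inside a bounding grid with sides $n_1,\dots,n_d$. We write $\Sigma(q)=(q_{s-t})_{s,t\in S}$.

**Assumption 1 (Model).** Fix $d\ge2$, $\alpha>0$ and $M>0$. The data are $X\sim N\{0,\Sigma(f)\}$, where
$$f\in\mathcal F=\{f:\|\log f\|_{C^\alpha}\le M\}.$$

Here $C^\alpha$ is the usual Hölder space. For integer $\alpha$, derivatives of order $\alpha-1$ are required to be Lipschitz.

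The autocorrelation of the sampling pattern and the periodogram are
$$
c_g(u)=\frac{|S\cap(S+u)|}{n},\qquad I(\omega)=\frac1n\Big|\sum_{s\in S}X_se^{-i\omega\cdot s}\Big|^2 .
$$
Let $\bar q$ have Fourier coefficients $c_g(u)q_u$. Then $\bar f$ is the expected periodogram. The map $q\mapsto\bar q$ is convolution with the probability density $n^{-1}|\sum_{s\in S}e^{i\omega\cdot s}|^2$. It therefore preserves upper bounds, lower bounds and Hölder bounds.

## 3. Methodology

For a grid of frequencies $\Omega$, write $\operatorname{av}q=|\Omega|^{-1}\sum_{\omega\in\Omega}q(\omega)$. The criterion of Guillaumin et al. (2022) is
$$
\ell(f)=\operatorname{av}\big(\log\bar f+I/\bar f\big).
$$
They consider the natural grid, with $n_j$ frequencies along axis $j$, and the zero-padded grid, with $2n_j$. We use the padded grid except in Theorem 2. On either grid, $n\operatorname{av}I=|X|^2$.

Let $p_f$ be the density of $X$. A prior $\Pi$ on $\mathcal F$ gives the exact and debiased posteriors
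$$
\Pi(df\mid X)\propto p_f(X)\,\Pi(df),\qquad \widetilde\Pi(df\mid X)\propto e^{-n\ell(f)/2}\,\Pi(df).
$$

**Definition 1 (Asymptotic exactness).** The debiased posterior is asymptotically exact if
$$
\sup_\Pi\ \int \mathrm E_f\big\|\widetilde\Pi(\cdot\mid X)-\Pi(\cdot\mid X)\big\|_{\rm TV}\,\Pi(df)\longrightarrow0 ,
$$
where the supremum is over all Borel priors on $\mathcal F$.

The priors may be parametric, nonparametric or hierarchical, and may depend on $n$. Exactness implies that posterior model probabilities agree asymptotically, and that credible sets attain their nominal coverage on average over the prior.

## 4. Properties of sampling patterns

### 4.1 Basic properties of $c_g(u)$

Let $\partial S$ be the set of sites of $S$ with a nearest neighbour outside $S$. Put
$$
\beta=\frac{|\partial S|}n,\qquad \delta_u=1-c_g(u),\qquad \Delta_k=\max_{|u|\le k}\delta_u,\qquad w=\min(n^{1/d},n_1,\dots,n_d).
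$$
Constants in $\lesssim$ and $\asymp$, and the changing constants $c,C>0$, do not depend on $n$ or $f$.

**Lemma 1 (Lost pairs).** For integers $k'\ge k\ge1$:

(a) $\beta\lesssim\Delta_k\le dk\beta$ and $\Delta_{k'}\le\lceil k'/k\rceil\Delta_k$.

(b) At least $k^d/2$ lags with $|u|\le k$ have $\delta_u\ge\Delta_k/2$. Hence $\sum_{|u|\le k}\delta_u^2\asymp k^d\Delta_k^2$.

(c) $\Delta_k\gtrsim\min(1,k/w)$.

*Proof.* The function $\delta_u=|S\,\triangle\,(S+u)|/(2n)$ is subadditive. For the unit lags $e_j$ we have $\delta_{e_j}\le\beta\le2\sum_j\delta_{e_j}$. This gives (a). If $u^*$ attains $\Delta_k$, at least $k^d$ lags satisfy $|u|,|u^*-u|\le k$, and $\delta_u+\delta_{u^*-u}\ge\Delta_k$. This gives (b). Since $\sum_uc_g(u)=n$ and $c_g(n_je_j)=0$, some lag with $|u|\le2w$ has $\delta_u\ge1/2$. Then (c) follows from (a). ∎

### 4.2 Definitions

The bandwidths for minimax estimation and minimax testing are
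$$
K=\lceil n^{1/(2\alpha+d)}\rceil,\qquad L=\lceil n^{2/(4\alpha+d)}\rceil .
$$

**Definition 2 (Negligible Boundary Contribution, NBC).** The sampling patterns have NBC if
$$
\beta K^d\to0 \tag{1}
$$
and
$$
\sum_{|u|\le L}\{1-c_g(u)\}^2\to0. \tag{2}
$$

The next assumption is used only to prove necessity.

**Assumption 2 (Non-degenerate sampling).**

(2a) $\liminf_nc_g(e_j)>0$ for $j=1,\dots,d$.

(2b) $\sum_{s\in\partial S}|\{t\in S:|t-s|<k\}|\gtrsim k^d|\partial S|$, uniformly for $1\le k\le K$.

Part (2a) follows from the Significant Correlation Contribution condition of Guillaumin et al. (2022) for the family $\mathcal F$. Part (2b) excludes patterns whose boundary consists mostly of isolated sites.

### 4.3 Example: convex domains with scattered gaps

Dilate a fixed convex body with non-empty interior by $l\to\infty$. From its lattice points delete a fraction $\pi_n\in[0,1/4]$, with no two deleted sites adjacent. Then
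$$
n\asymp l^d,\qquad\beta\asymp l^{-1}+\pi_n,\qquad\Delta_k\asymp\min(1,k/l)+\pi_n. \tag{3}
$$
For the upper bounds, the body has $O(l^{d-1})$ boundary sites, and deletion changes $\beta$ and $\delta_u$ by $O(\pi_n)$. The lower bounds follow from Lemma 1 and the fact that the neighbours of a deleted interior site lie in $\partial S$.

Assumption (2a) holds because $\pi_n\le1/4$. Assumption (2b) holds because the body has an interior cone at every point, and at most one site of each adjacent pair is deleted.

## 5. Theory

**Theorem 1 (Asymptotic exactness).** Suppose Assumption 1 holds and the padded grid is used.

(a) If the sampling patterns have NBC, the debiased posterior is asymptotically exact.

(b) If Assumption 2 holds and the debiased posterior is asymptotically exact, the sampling patterns have NBC.

Part (a) needs no connectedness, regularity of shape or common growth rate across directions. Substituting (3) into (1) and (2), and using $L\lesssim K^2$, gives explicit thresholds.

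**Corollary 1 (Critical smoothness).** Under Assumption 1, for the patterns of Section 4.3, the padded debiased posterior is asymptotically exact if and only if
$$
\alpha>\max\Big\{\frac{d(d+1)}4,\ \frac{d(d-1)}2\Big\}\qquad\text{and}\qquad\pi_n=o\big(n^{-d/(2\alpha+d)}\big).
$$

The critical smoothness is thus $3/2$, $3$ and $6$ in dimensions two, three and four. Guillaumin et al. (2022) found little practical difference between their two frequency grids in parametric estimation. For Definition 1 the grids have different thresholds.

**Theorem 2 (Natural Fourier frequencies).** Suppose Assumption 1 holds, $S=\{0,\dots,l-1\}^d$, and the natural grid of $l^d$ frequencies is used. The debiased posterior is asymptotically exact if and only if $\alpha>d^2/2$.

### 5.1 Additional notation

Put $m=K^d$, $m_*=L^d$ and $\rho=K^{-\alpha}$, so that $n\rho^2\asymp m$. The letter $\lambda$ denotes a fixed power of $\log n$, which may change between lines.

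The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We use throughout
$$
\|\Sigma(q)\|\le\|q\|_\infty,\qquad\|\Sigma(q)\|_F\le\sqrt n\,\|q\|_2,\qquad\|\Sigma(q)\|_*\le n\|q\|_1,
$$
$$
\operatorname{tr}\Sigma(p)\Sigma(q)=n\int p\bar q,\qquad X^T\Sigma(q)X=n\int qI .
$$
We abbreviate $\Sigma=\Sigma(f)$ and $\langle A\rangle=X^TAX-\operatorname{tr}A\Sigma$. For a random variable, $\|W\|_{(p)}=(\mathrm E|W|^p)^{1/p}$.

Let $\mathcal P_k$ be the polynomials with lags $|u|\le k$, and $P_k$ the orthogonal projection onto them. The orthonormal basis $\varphi_i$ consists of $1$ and the functions $\sqrt2\cos(u_i\cdot\omega)$. Define
$$
Dq=q-\bar q,\qquad D_L=P_LD,\qquad[q]^2=\sum_u\delta_uq_u^2,\qquad[q]_L=[P_Lq].
$$

The de la Vallée Poussin mean $V_k$ has multipliers in $[0,1]$, fixes $\mathcal P_k$ and maps into $\mathcal P_{2k}$. It is bounded on $L^\infty$ and $C^\alpha$, and $\|q-V_kq\|_\infty\lesssim k^{-\alpha}\|q\|_{C^\alpha}$. In particular, $q$ is a sum of *dyadic pieces* $q^{(j)}\in\mathcal P_{2^{j+1}}$ with $\|q^{(j)}\|_\infty\lesssim2^{-j\alpha}\|q\|_{C^\alpha}$.

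For $p\in\mathcal P_k$ we have $\|p\|_\infty\lesssim k^{d/2}\|p\|_2$ and $\|p\|_{C^\alpha}\lesssim k^\alpha\|p\|_\infty$. Also, $\|p\|_\infty$ is at most twice the maximum of $|p|$ on a fixed grid of $O(k^d)$ points.

### 5.2 Lemmata required for Theorem 1

**Lemma 2 (Growth rates).** Condition (2) implies $\Delta_L\sqrt{m_*}\to0$ and $\alpha>d(d+1)/4$. It also implies that each of
$$
m^{5/4}n^{-1/2},\qquad m_*n^{-1/2},\qquad\Delta_K\sqrt m,\qquad n\rho w^{-\alpha}
$$
is $O(n^{-c})$.

**Lemma 3 (Attenuation of smooth functions).** Let $\alpha>1$ and let $n$ be large. Suppose $\|q-P_kq\|_2\le rk^{-\alpha}$ for all $k\ge8K$. Then
$$
\|Dq\|_2\lesssim\Delta_K(\|q\|_2+r\rho),\qquad[q]\lesssim\Delta_K^{1/2}(\|q\|_2+r\rho),
$$
$$
\|(D-D_L)q\|_2\lesssim r\Delta_LL^{-\alpha},\qquad[q]^2-[q]_L^2\lesssim r^2\Delta_LL^{-2\alpha}.
$$
For $q=py$ with $p\in\mathcal P_{2K}$, the hypothesis holds with $r\lesssim\|p\|_2\|y\|_{C^\alpha}$.

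The next lemma holds for every set $S$. Its bounds depend on $S$ only through the number $n\beta$ of boundary sites.

**Lemma 4 (Boundary terms).** Let $\alpha>(d+1)/2$ and $f\in\mathcal F$. For bounded $h$, put $\Gamma(h)=\Sigma^{-1}\Sigma(h)\Sigma^{-1}-\Sigma(h/f^2)$. Then:

(a) $\|\Sigma\,\Sigma(h)-\Sigma(fh)\|_*\lesssim n\beta\|h\|_\infty$.

(b) $\|\Gamma(h)\|_F\lesssim\sqrt{n\beta}\,\|h\|_2$ and $\|\Gamma(h)\|_*\lesssim n\beta\|h\|_\infty$.

(c) $\|\bar h-f\,\overline{(h/f)}\|_1\lesssim\beta\|h\|_\infty$, $\ \|\bar f-f\|_1\lesssim\beta$ and $\|\bar f-f\|_\infty\lesssim\sqrt\beta$.

We shall evaluate quadratic forms in $X$ at an estimate that is itself quadratic in $X$. Two further lemmata control this dependence. Bounds related to the first appear in Krahmer et al. (2014).

**Lemma 5 (Norm of a Gaussian design).** Let $B_1,\dots,B_N$, $N\le n$, be symmetric $n\times n$ matrices with $\|\sum_iv_iB_i\|_F\le\sigma|v|$ for all $v$. Let $J_B(x)$ have columns $B_ix$. If $Y$ is centred Gaussian with covariance of bounded norm, then
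$$
\mathrm E\|J_B(Y)\|^2\lesssim\sigma^2+\log n\sum_i\|B_i\|^2 .
$$

**Lemma 6 (Products of quadratic forms).** Let $A_i,B_i$, $i\le N=O(n^{1/2-c})$, be symmetric with operator norms $O(\lambda n^{-1/2})$. Suppose that, for all $v$,
$$
\Big\|\sum_iv_iA_i\Big\|_F\lesssim|v|,\qquad\Big\|\sum_iv_iB_i\Big\|_F\le\sigma|v|,\qquad\text{where }\sigma^2N\to0 .
$$
Put $W=\sum_i\langle A_i\rangle\langle B_i\rangle$. If $\sum_i\langle A_i\rangle^2\lesssim\lambda N$ on an event $\mathcal E$, then $\|(W-\mathrm EW)1_{\mathcal E}\|_{(p)}\le o(1)\,p$, uniformly in $p\ge2$.

### 5.3 Approximate factorisation of the exact likelihood

Up to a constant, twice the logarithm of the ratio of the debiased to the exact likelihood is
$$
R(f)=\log\det\Sigma(f)+X^T\Sigma(f)^{-1}X-n\ell(f).
$$
This quantity need not be small. What matters is whether its value at the true $f$ can be computed from $X$ alone.

Under NBC, $c_g(u)\ge1/2$ for $|u|\le2K$ and large $n$. Let $\hat f$ have Fourier coefficients $(V_KI)_u/c_g(u)$ at these lags, and zero elsewhere, so that $\mathrm E\hat f=V_Kf$. Define
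$$
\Xi_f=\sup_{k\ge K}\frac{\sqrt n\,\|P_k(I-\bar f)\|_2}{k^{d/2}\log k},\qquad\mathcal E_f=\{\Xi_f\le1,\ \|\hat f\|_{C^\alpha}\le\log n\}.
$$

**Proposition 1 (Factorisation).** Under Assumption 1 and NBC there is a statistic $\Phi(X)$ such that, uniformly in $f\in\mathcal F$,
$$
\mathrm E_f\Xi_f^2\to0,\qquad{\Pr}_f(\mathcal E_f)\to1,\qquad\mathrm E_f\big\{(e^{|R(f)-\Phi|}-1)1_{\mathcal E_f}\big\}\to0 .
$$

The exponential moment is needed because an arbitrary prior could otherwise amplify a rare error in the likelihood.

### 5.4 Necessity

Theorem 1(b) follows from the next two propositions.

**Proposition 2 (Lost pairs distort model comparison).** Under Assumptions 1 and (2a), asymptotic exactness implies (2).

**Proposition 3 (The boundary carries information).** Under Assumptions 1 and (2b) and condition (2), asymptotic exactness implies (1).

## 6. Discussion

The two parts of NBC have different origins. Near white noise, the exact information at lag $u$ is proportional to $c_g(u)$, whereas the curvature of the debiased likelihood is proportional to $c_g(u)^2$. The discrepancy accumulates over lags and shifts the Bayes factor against weak, diffuse alternatives. This gives (2), which is the binding condition on a planar convex domain.

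Away from white noise, the exact score also contains boundary terms that the debiased score omits. Each of the $K^d$ estimable coefficients incurs an error with variance of order $\beta$. This gives (1), which is the binding condition above three dimensions.

Our results concern Gaussian fields with bounded log spectra, growing domains and untapered data. The error is averaged over the prior, and we make no claim at every fixed spectrum. We have not determined the sharp condition when Assumption 2 fails. Failure of NBC also does not rule out accurate inference for a particular prior. Under Assumption 2 it means that some priors give the wrong posterior, even though the debiased point estimate may remain consistent.

## Appendix. Proofs of lemmata, propositions and theorems

We use four standard inequalities.

**(I1)** For a fixed symmetric $A$, $\Pr\{|\langle A\rangle|>C(\|A\|_F\sqrt x+\|A\|x)\}\le2e^{-x}$. This is the Hanson–Wright inequality; see Rudelson and Vershynin (2013).

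**(I2)** For standard Gaussian $\xi$, locally Lipschitz $F$ and $p\ge2$, $\|F(\xi)-\mathrm EF(\xi)\|_{(p)}\lesssim\sqrt p\,\|\nabla F(\xi)\|_{(p)}$ (Pisier, 1986).

**(I3)** A polynomial $W$ of degree at most two in Gaussian variables, or in independent signs, satisfies $\Pr(|W|\ge\frac12\|W\|_{(2)})\ge c$ with $c$ absolute. This follows from hypercontractivity and the Paley–Zygmund inequality.

**(I4)** For probability measures, $Q(\mathcal A)\log\{1/Q'(\mathcal A)\}\le\mathrm{KL}(Q\|Q')+\log2$.

Define the symmetric matrix $\Sigma^\circ(q)$ by $X^T\Sigma^\circ(q)X=n(\operatorname{av}-\int)(qI)$. Its norm is at most $2\|q\|_\infty$. On the padded grid it vanishes for $q\in\mathcal P_k$ with $k<w$. Hence, on that grid,
$$
\|\Sigma^\circ(q)\|\lesssim w^{-\alpha}\|q\|_{C^\alpha}. \tag{4}
$$

### Proof of Lemma 2

Lemma 1(b) gives $\Delta_LL^{d/2}\to0$. Lemma 1(c) then gives $L^{1+d/2}=o(w)$. As $w\le n^{1/d}$, this forces $\alpha>d(d+1)/4$. Since $d\ge2$, $\alpha$ exceeds both $3d/4$ and $(d+1)/2$.

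The first two rates follow from $\alpha>3d/4$. The third follows from $\Delta_K\sqrt m\lesssim(K/L)^{d/2}$. Finally, $n\rho\asymp\sqrt{nm}\lesssim L^{\alpha+3d/4}$. Therefore $n\rho w^{-\alpha}\lesssim L^{3d/4-\alpha d/2}$, and $\alpha>3/2$. ∎

### Proof of Lemma 3

Split the lags above $8K$, or above $L$, into dyadic shells. By Lemma 1(a), $\Delta_k$ grows at most linearly, so the sums converge geometrically when $\alpha>1$. For the last statement, approximate $py$ by $pV_{\lfloor k/4\rfloor}y\in\mathcal P_k$. ∎

### Proof of Lemma 4

On $\ell^2(\mathbb Z^d)$, let $M_q$ be convolution with $(q_u)$ and let $G$ be the projection onto $S$. Put $H(q)=(1-G)M_qG$. As in the classical Toeplitz calculus (Widom, 1976),
$$
\Sigma(pq)-\Sigma(p)\Sigma(q)=H(p)^TH(q),\qquad\|H(q)\|_F^2=n[q]^2. \tag{5}
$$
Let $f^{(j)}$ be the dyadic pieces of $f$. Every non-zero row of $H(f^{(j)})$ is indexed by a site within distance $2^{j+1}$ of $\partial S$. There are $O(2^{jd}n\beta)$ such sites. Each column of $M_q$ has length $\|q\|_2$, so
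$$
\|M_qH(f)\|_F\lesssim\sum_j2^{j(d/2-\alpha)}\sqrt{n\beta}\,\|q\|_2\lesssim\sqrt{n\beta}\,\|q\|_2 .
$$
By Lemma 1(a), $\|H(f^{(j)})\|_F^2\lesssim n\beta2^{j(1-2\alpha)}$. The trace norm is at most the Frobenius norm times the square root of the rank. Thus
$$
\|H(f)\|_*\lesssim n\beta\sum_j2^{j\{(d+1)/2-\alpha\}}\lesssim n\beta .
$$
With (5), this proves (a).

Write $H=H(f)$ and $q=h/f^2$. Since $GM_fG=M_fG-H$,
$$
\Sigma\,\Gamma(h)\,\Sigma=H^TM_{fq}G+GM_{fq}H-H^TM_qH .
$$
The two preceding bounds give (b).

For (c), let $\|p\|_\infty\le1$. By (a), both $\operatorname{tr}\Sigma(p)\Sigma(h)$ and $\operatorname{tr}\Sigma(pf)\Sigma(h/f)$ are within $O(n\beta\|h\|_\infty)$ of $\operatorname{tr}\Sigma(p)\,\Sigma\,\Sigma(h/f)$. Duality gives the first bound, and $h=f$ gives the second. The kernel defining $\bar f$ integrates $1-\cos\omega_j$ to $\delta_{e_j}\le\beta$. Since $f$ is Lipschitz, the Cauchy–Schwarz inequality gives the third. ∎

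### Proof of Lemma 5

Expectations of convex functions of a centred Gaussian vector increase with its covariance. We may therefore take $Y=\xi$ standard. Put $J=J_B(\xi)$, $x=\mathrm E\|J\|^2$ and $\kappa^2=\sum_i\|B_i\|^2$, and let $J'$ be an independent copy of $J$.

We have $\|\mathrm EJ^TJ\|\le\sigma^2$. Jensen's inequality and the rotation $(J\pm J')/\sqrt2$ give
$$
x\le\sigma^2+\mathrm E\|J^TJ-J'^TJ'\|\le\sigma^2+2\,\mathrm E\|J^TJ'\| .
$$
A centred $N\times N$ matrix $Z$ with jointly Gaussian entries satisfies
$$\mathrm E\|Z\|\le\{2\log(2N)\max(\|\mathrm EZZ^T\|,\|\mathrm EZ^TZ\|)\}^{1/2}$$
(Tropp, 2015, Theorem 4.1.1). Apply this to $Z=J^TJ'$ given $\xi$. The two variance terms are at most $\kappa^2\|J\|^2$ and $\sum_i\|J_B(B_i\xi)\|^2$. Each has expectation at most $\kappa^2x$, by the covariance comparison. Hence $x\le\sigma^2+C\kappa\sqrt{x\log n}$, which proves the claim. ∎

### Proof of Lemma 6

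Absorb $\Sigma^{1/2}$ into the matrices, so that $X$ is standard. Put $\zeta=(\langle A_i\rangle)_i$ and $\eta=(\langle B_i\rangle)_i$. Fix $\lambda$ so that $|\zeta|\le\lambda\sqrt N$ on $\mathcal E$. Let $\kappa$ be $\sqrt{N/n}$ times a sufficiently large power of $\log n$. Then $\lambda\kappa\sqrt N\to0$.

The maps $x\mapsto\|J_A(x)\|$ and $x\mapsto\|J_B(x)\|$ are $\kappa$-Lipschitz. By Lemma 5 and (I2), their $p$th moment norms are $O(a_p)$ and $O(b_p)$, where
$$a_p=1+\kappa\sqrt p,\qquad b_p=\sigma+\kappa\sqrt p .$$
The Jacobians of $\zeta$ and $\eta$ are $2J_A^T$ and $2J_B^T$. Applying (I2) to $|\zeta|$ and $|\eta|$ gives
$$
\|\zeta\|_{(p)}\lesssim\sqrt{N+p}\;a_p,\qquad\|\eta\|_{(p)}\lesssim\sqrt{N+p}\;b_p .
$$
Since $\nabla W=2J_A\eta+2J_B\zeta$, a further application gives
$$
\|W-\mathrm EW\|_{(p)}\lesssim\sqrt{p(N+p)}\;a_pb_p .
$$
For $p\le\lambda^2N$ this is $O\{p(\sigma\sqrt N+\lambda\kappa\sqrt N)\}$.

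For $p>\lambda^2N$, we use $|\mathrm EW|\lesssim\sigma N\le\sigma p$ and
$$
\|W1_{\mathcal E}\|_{(p)}\le\lambda\sqrt N\,\|\eta\|_{(p)}\lesssim p(\sigma+\lambda\kappa\sqrt N).\qquad∎
$$

### Proof of Proposition 1

Call $W$ *negligible* if $\|W1_{\mathcal E_f}\|_{(p)}\le o(1)\,p$, uniformly in $p\ge2$ and $f$. By the exponential series, the last claim follows if $R(f)-\Phi$ is negligible. We use the rates in Lemma 2 without further comment.

**Step 1: the pilot estimate.** Write
$$
h=\hat f-f=b+e,\qquad b=V_Kf-f,\qquad\psi=h/f,\qquad t=1+\|h\|_\infty/\rho .
$$
Then $\|b\|_\infty\lesssim\rho$. Also $e=n^{-1}\sum_i\theta_i\langle\Sigma(\varphi_i)\rangle\varphi_i$, where $0\le\theta_i\le2$ and the sum is over the basis of $\mathcal P_{2K}$.

Since $\mathrm E\|P_k(I-\bar f)\|_2^2\lesssim k^d/n$, summing over dyadic $k$ gives $\mathrm E\Xi_f^2\lesssim1/\log n$. By (I1), $|e(\omega)|\lesssim\rho\sqrt x+\rho^2x$ with probability at least $1-2e^{-x}$. A union bound on a grid gives $\|\hat f\|_{C^\alpha}=O_P(\sqrt{\log n})$. Hence $\Pr(\mathcal E_f)\to1$.

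From now on we work on $\mathcal E_f$. There,
$$
\|h\|_2\lesssim\lambda\rho,\qquad t\lesssim\lambda\sqrt m,\qquad\|h\|_\infty=O(n^{-c}).
$$
In particular, $\hat f$ is bounded above and away from zero. Lemma 3 applies to $h$ and $\psi$ with $r\lesssim1$, and gives
$$
\sqrt n\,(\|Dh\|_2+\|D\psi\|_2)=O(n^{-c}),\qquad[h]\lesssim\lambda\rho\sqrt{\Delta_K},\qquad n([\psi]^2-[\psi]_L^2)\lesssim\Delta_L\sqrt{m_*}. \tag{6}
$$
Combining the tail bound for $e(\omega)$ with $|e(\omega)|\le1$ gives
$$
\|h(\omega)^21_{\mathcal E_f}\|_{(p)}\lesssim\rho^2p,\qquad\|t^21_{\mathcal E_f}\|_{(p)}\lesssim p+\log n. \tag{7}
$$
So $n^{-c}t^2$ is negligible.

The possible values of $e$ lie in a bounded deterministic set of dimension $O(m)$. Let $A(e)$ be a symmetric matrix function that is $n^C$-Lipschitz on this set. Apply (I1) on a net whose mesh is a sufficiently large negative power of $n$. Up to a negligible discretisation error,
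$$
|\langle A(e)\rangle|\lesssim\|A(e)\|_F\sqrt{m\log n+\tau}+\|A(e)\|(m\log n+\tau), \tag{8}
$$
where $\tau\ge0$ satisfies $\|\tau\|_{(p)}\lesssim p$.

**Step 2: replacing the frequency sum by an integral.** Let $R_0$ be $R$ with $\operatorname{av}$ replaced by $\int$. Write $x-1-\log x=\upsilon(x)^2$, with $\upsilon$ smooth and $\upsilon(1)=0$. Put
$$y=\upsilon\{\bar f/(\bar f+\bar h)\},\qquad q=(\bar f+\bar h)^{-1}-\bar f^{-1}.$$
Then
$$
(R_0-R)(\hat f)-(R_0-R)(f)=n\Big(\operatorname{av}-\int\Big)y^2+\langle\Sigma^\circ(q)\rangle. \tag{9}
$$
Both $y$ and $q$ have $C^\alpha$ norm $O(\lambda)$, and $\|y\|_2\lesssim\lambda\rho$. The square of $V_{\lfloor w/5\rfloor}y$ is integrated exactly by $\operatorname{av}$. The first term is therefore $O\{\lambda nw^{-\alpha}(\rho+w^{-\alpha})\}=o(1)$. By (4) and (8), the second is $O\{n^{-c}(1+\tau)\}$ up to a negligible error. So (9) is negligible.

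**Step 3: quadratic expansion.** For $s\in[0,1]$ put $f_s=f+sh$ and $A_s=\Sigma(f_s)^{-1}-\Sigma(1/\bar f_s)$. Direct differentiation gives
$$
\frac{d}{ds}R_0(f_s)=\langle\dot A_s\rangle-s\operatorname{tr}\dot A_s\Sigma(h). \tag{10}
$$
Define
$$
B(h)=-\dot A_0=\Sigma^{-1}\Sigma(h)\Sigma^{-1}-\Sigma(\bar h/\bar f^2),\qquad Q(h)=\tfrac12\operatorname{tr}B(h)\Sigma(h).
$$
The second derivative is
$$
\ddot A_s=2\{\Sigma(f_s)^{-1}\Sigma(h)\}^2\,\Sigma(f_s)^{-1}-2\Sigma(\bar h^2/\bar f_s^3).
$$
By (5), for any bounded $p$,
$$
\|\Sigma(h)\Sigma(p)-\Sigma(hp)\|_F\le\sqrt n\,[h]\,\|p\|_\infty,\qquad\|\Sigma(f_s)^{-1}\Sigma(p)-\Sigma(p/f_s)\|_F\lesssim\sqrt n\,[f_s]\,\|p\|_\infty .
$$
Apply these to the five factors from right to left, and use $\|Dp\|_2\le[p]$ to insert the bars. Since $[f]\lesssim\sqrt\beta$, we obtain
$$
\|\ddot A_s\|_F\lesssim\sqrt n\big([f_s]\|h\|_\infty^2+[h]\|h\|_\infty\big)\lesssim\lambda\sqrt{n\Delta_K}\,\rho^2t^2\lesssim n^{-c}t^2m^{-1/2}.
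$$
The last step uses $\Delta_K\le m^{-1/2}$ and $m^{5/4}n^{-1/2}=O(n^{-c})$. Also $\|\ddot A_s\|\lesssim\rho^2t^2\lesssim n^{-c}t^2/m$.

Integrate (10). The remainder in the trace term is at most $\sup_s\|\ddot A_s\|_F\sqrt n\,\|h\|_2\lesssim n^{-c}t^2$. By (8) and $t\lesssim\lambda\sqrt m$, the remainder $\langle A_1-A_0-\dot A_0\rangle$ is $O\{n^{-c}(t^2+\tau)\}$ up to a negligible error. Writing $\simeq$ for equality up to a negligible term,
$$
R(\hat f)-R(f)\simeq Q(h)-\langle B(h)\rangle. \tag{11}
$$

**Step 4: the quadratic term.** For any continuous $h$, with $\psi=h/f$, Lemma 4(a) and (c) give
$$
\operatorname{tr}\big[\{\Sigma^{-1}\Sigma(h)\}^2\big]=n\int\psi\bar\psi+O(n\beta\|h\|_\infty^2),\qquad n\int\frac{\bar h^2}{\bar f^2}=n\int\bar\psi^2+O(n\beta\|h\|_\infty^2).
$$
The quadratic form $2Q(h)-n([\psi]^2-\|D\psi\|_2^2)$ is therefore $O(n\beta\|h\|_\infty^2)$.

Grothendieck's theorem states that a bounded bilinear form $T$ on the continuous functions on a compact space satisfies $|T(p,q)|\le C\|T\|\,\|p\|_{L^2(\nu)}\|q\|_{L^2(\nu)}$ for some probability measure $\nu$ (Pisier, 2012). Our form is thus $O(n\beta\int h^2d\nu)$, with $\nu$ not random. By (7), its $p$th moment norm on $\mathcal E_f$ is $O(\beta mp)$, so it is negligible by (1). With (6),
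$$
Q(h)\simeq\tfrac n2[\psi]_L^2. \tag{12}
$$

**Step 5: the linear term.** Put $z=P_L\{(I-\bar f)/f\}$, and define
$$B_\partial(p)=B(p)-\Sigma\{f^{-1}D_L(p/f)\}.$$
Then $\langle B(h)\rangle=n\int zD_L\psi+\langle B_\partial(h)\rangle$. We show that the last term is negligible.

Lemma 4(b) and (c) give
$$
\|B(p)\|_F\lesssim\sqrt n\,(\sqrt\beta\,\|p\|_2+\|Dp\|_2). \tag{13}
$$
Put $\sigma=\sqrt\beta+\Delta_K$, so that $\sigma^2m\to0$. By (13) and Lemma 3, $\|B_\partial(b)\|_F\lesssim\sigma\sqrt m$. Hence $\langle B_\partial(b)\rangle$ is negligible by (I1).

For $p\in\mathcal P_{2K}$, the same bounds and the Lebesgue constant of $P_L$ give
$$
\|B_\partial(p)\|_F\lesssim\sigma\sqrt n\,\|p\|_2,\qquad\|B_\partial(p)\|\lesssim\lambda\|p\|_\infty .
$$
Lemma 6 therefore applies to $W=\langle B_\partial(e)\rangle$, with $A_i=\theta_i\Sigma(\varphi_i)/\sqrt n$ and $B_i=B_\partial(\varphi_i)/\sqrt n$.

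It remains to bound the mean. For a basis function $\varphi\in\mathcal P_{2K}$,
$$
B_\partial(\varphi)=\Gamma(\varphi)+\Sigma\Big(\frac{\overline{(\varphi/f)}}{f}-\frac{\bar\varphi}{\bar f^2}\Big)+\Sigma\{f^{-1}(D-D_L)(\varphi/f)\}.
$$
Lemmata 3 and 4 give $\|B_\partial(\varphi)\|_*\lesssim n(\beta+\Delta_LL^{-\alpha})$. Consequently
$$
|\mathrm EW|=2\Big|\sum_i\operatorname{tr}A_i\Sigma B_i\Sigma\Big|\lesssim m\beta+\Delta_L\sqrt{m_*}\,L^{d/2-\alpha}\to0 .
$$
Completing the square in (11), using (12), now gives
$$
R(\hat f)-R(f)\simeq\tfrac n2[z-\psi]_L^2-\tfrac n2[z]_L^2. \tag{14}
$$

**Step 6: the second square is nearly constant.** For $y\in C^\alpha$, write $y=V_Ly+\sum_k(V_{2k}y-V_ky)$ over $k=2^jL$. In $P_L\{(I-\bar f)y\}$, the term indexed by $k$ involves only $P_{5k}(I-\bar f)$. Since $\Xi_f\le1$ and $\alpha>d/2$,
$$
\sqrt n\,\|P_L\{(I-\bar f)y\}\|_2\lesssim\lambda\sqrt{m_*}\,\big(\|y\|_\infty+L^{-\alpha}\|y\|_{C^\alpha}\big). \tag{15}
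$$
In particular, $n\|z\|_2^2\lesssim\lambda m_*$.

Apply Lemma 6 to $W=n[z]_L^2$, with $A_i=\Sigma(\varphi_i/f)/\sqrt n$ and $B_i=\delta_{u_i}A_i$ over the basis of $\mathcal P_L$. Its hypothesis $\sigma^2N\to0$ is condition (2). By Lemma 4(a), $\mathrm E\langle A_i\rangle^2=2c_g(u_i)+O(\beta)$. Moreover $\beta\Delta_Lm_*\to0$, because $\sqrt{m_*}\lesssim m$. Hence
$$
n[z]_L^2\simeq\gamma:=2\sum_i\delta_{u_i}c_g(u_i),
$$
and $\gamma$ does not depend on $f$.

**Step 7: the first square is nearly a statistic.** The residual $\hat z=P_L\{(I-\bar f-\bar h)/\hat f\}$ depends only on $X$, since $\bar f+\bar h=\bar{\hat f}$. We have
$$
r:=\hat z-(z-P_L\psi)=P_L\Big\{(I-\bar f)\Big(\frac1{\hat f}-\frac1f\Big)+\frac{Dh}{\hat f}+\frac{h^2}{f\hat f}\Big\}.
$$
By (15) and (6),
$$
\sqrt n\,\|r\|_2\lesssim\lambda\big(\rho t\sqrt{m_*}+L^{d/2-\alpha}+\sqrt n\,\rho^2t\big)+n^{-c}\lesssim n^{-c}t .
$$
It follows that
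$$
n\big|[\hat z]_L^2-[z-\psi]_L^2\big|\le n\Delta_L\|r\|_2\big(\|r\|_2+2\|z\|_2+2\|\psi\|_2\big)\lesssim n^{-c}t^2 .
$$
Set $\Phi=R(\hat f)-\frac n2[\hat z]_L^2+\frac\gamma2$ when $\hat f>0$, and $\Phi=0$ otherwise. By (14), $R(f)\simeq\Phi$. ∎

### Proof of Theorem 1(a)

Take any sequence of priors, and draw $(f,X)$ from the joint law. For $f'\in\mathcal F$ put $F(f')=\{R(f')-\Phi\}/2$. Then $\widetilde\Pi(df'\mid X)\propto e^{F(f')}\Pi(df'\mid X)$. It suffices to show that
$$
\int|e^{F(f')}-1|\,\Pi(df'\mid X)\to0\quad\text{in probability.}
$$
Let $\mathcal G=\{f':X\in\mathcal E_{f'}\}$. If $f'$ is drawn from the exact posterior, then $(f',X)$ has the same law as $(f,X)$. By Proposition 1, the integral over $\mathcal G$ and the mass $\Pi(\mathcal G^c\mid X)$ both tend to zero in mean.

With $p_\Pi=\int p_{f'}\Pi(df')$, what remains is
$$
\int_{\mathcal G^c}e^{F(f')}\,\Pi(df'\mid X)=e^{F(f)}\,\frac{p_f(X)}{p_\Pi(X)}\int_{\mathcal G^c}e^{-n\{\ell(f')-\ell(f)\}/2}\,\Pi(df'). \tag{16}
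$$
The first factor tends to one in probability.

For the second factor we use the covering bound on mutual information of Yang and Barron (1999). The class $\mathcal F$ has a $\rho$-net in supremum norm with $e^{O(m)}$ elements, and each law is within Kullback–Leibler divergence $O(n\rho^2)=O(m)$ of a law from the net. Thus $\mathrm E\log(p_f/p_\Pi)\lesssim m$. The negative part of this logarithm has bounded mean, so $\log(p_f/p_\Pi)=O_P(m)$.

For the integral, with probability tending to one we have $\Xi_f\le1/2$ and $\|\hat f\|_{C^\alpha}\le\log n$. Since
$$\Xi_{f'}\le\Xi_f+C\|f'-f\|_2/(\rho\log n),$$
every $f'\in\mathcal G^c$ then satisfies $\|f'-f\|_2\ge\rho\sqrt{\log n}$.

Put $q=1/\bar f'-1/\bar f$. Then
$$
\ell(f')-\ell(f)=\operatorname{av}\upsilon(\bar f/\bar f')^2+\operatorname{av}\{(I-\bar f)q\}.
$$
Approximating $\bar f'-\bar f$ by its $V_K$ mean shows that the first term is at least $c\|f'-f\|_2^2-C\rho^2$.

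The second term equals $\sum_uq_uy_u$, where $y_u=\operatorname{av}\{(I-\bar f)\cos(u\cdot\omega)\}$ and $\mathrm Ey_u^2\lesssim1/n$. We have $\|q\|_2\lesssim\|f'-f\|_2$ and $\|q\|_{C^\alpha}\lesssim1$. Apply the Cauchy–Schwarz inequality on $|u|\le K$ and on each dyadic shell above $K$. This bounds the term by $T\rho(\|f'-f\|_2+\rho)$, where $T$ does not depend on $f'$ and $\mathrm ET\lesssim1$.

With probability tending to one, the integral on the right of (16) is therefore at most $e^{-cm\log n}$. So (16) tends to zero in probability. ∎

### Priors for the converse results

Suppose the debiased posterior is asymptotically exact. For any sequence of priors, its density with respect to the exact posterior tends to one in probability under the joint law. Taking logarithms, there are statistics $\Phi$ with
$$
R(f)-\Phi(X)\to0\quad\text{in probability under the joint law of }(f,X). \tag{17}
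$$

We contradict (17) with random-sign priors, following the method of Ingster (1993). Let $\mathcal K$ be the product Fejér kernel of degree $2k$. Let $y$ range over the regular grid of $N=(4k+1)^d$ frequencies. For independent signs $\varepsilon_y$ and an amplitude $a>0$, set
$$
h_\varepsilon(\omega)=\frac a{2N}\sum_y\varepsilon_y\{\mathcal K(\omega-y)+\mathcal K(\omega+y)\}.
$$
Positivity of $\mathcal K$ and discrete orthogonality give the following properties.

- We have $\|h_\varepsilon\|_\infty\le a$ and $\|h_\varepsilon\|_{C^\alpha}\lesssim ak^\alpha$.
- The linear map $\varepsilon\mapsto h_\varepsilon$ from $\mathbb R^N$ to $L^2$ has norm $O(a/\sqrt N)$.
- The coordinates of $h_\varepsilon$ in the basis $\varphi_i$ are uncorrelated, with variances of order $a^2/N$ for $|u_i|\le k$.

### Proof of Proposition 2

Suppose (2) fails. We first find, along a subsequence, integers $k\le L$ with
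$$
\sum_{|u|\le k}c_g(u)\delta_u\gtrsim k^{d/2},\qquad k^d\lesssim\sqrt n. \tag{18}
$$
If $\beta\not\to0$, take $k=1$ and use (2a). Otherwise take the first $k$ for which $k^d\Delta_k^2$ exceeds a suitable positive constant. By Lemma 1(a), $k\to\infty$ and $k^d\Delta_k^2\asymp1$. Lemma 1(b) and (c) then give (18).

Take $a^2=\theta\sqrt N/n$, with $\theta>0$ small and fixed. Since $k\le L$, we have $f_\varepsilon=1+h_\varepsilon\in\mathcal F$. Let $p_{\rm mix}$ be the mixture of the densities $p_{f_\varepsilon}$. For independent $\varepsilon,\varepsilon'$, Gaussian integration gives
$$
\int\frac{p_{\rm mix}^2}{p_1}\,dx=\mathrm E\det\{\mathrm{Id}-\Sigma(h_\varepsilon)\Sigma(h_{\varepsilon'})\}^{-1/2}\le\mathrm E\exp\big\{\tfrac12\operatorname{tr}\Sigma(h_\varepsilon)\Sigma(h_{\varepsilon'})+Cna^4\big\}.
$$
The trace is a bilinear form in $(\varepsilon,\varepsilon')$ with norm $O(N^{-1/2})$. Averaging first over $\varepsilon$ shows that the right side is bounded. So $p_{\rm mix}$ is contiguous to $p_1$.

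Give prior mass one half to $f=1$, and one half to the law of $f_\varepsilon$. As $R(1)=0$, (17) implies $\Phi\to0$ under $p_1$, and hence under $p_{\rm mix}$. Applying (17) again gives $R(f_\varepsilon)\to0$ in probability when $X\sim p_{f_\varepsilon}$.

However, writing $h=h_\varepsilon$ and using $\operatorname{av}\bar h^2=\int\bar h^2$,
$$
\mathrm E_{f_\varepsilon}R(f_\varepsilon)=\log\det\Sigma(1+h)-n\operatorname{av}\log(1+\bar h)=-\frac n2\sum_uc_g(u)\delta_uh_u^2+O(na^3).
$$
Here $na^3\to0$. By (18), $n\sum_uc_g(u)\delta_uh_u^2$ has prior mean bounded away from zero. Apply (I3) first in $\varepsilon$ and then in $X$. It shows that $|R(f_\varepsilon)|\ge c$ with probability at least $c$, a contradiction. ∎

### Proof of Proposition 3

Suppose (1) fails. Condition (2) implies $\beta\to0$. Along a subsequence we can therefore choose $k\le K$ with $k\to\infty$ and $N\beta\asymp1$. Use the prior
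$$
f=f_0+h_\varepsilon,\qquad f_0=1+\theta\chi,\qquad\chi=2\sum_j\cos\omega_j,\qquad a^2=\theta'N/n .
$$
The small constants $\theta$ and $\theta'$ are chosen in that order. These spectra lie in $\mathcal F$, and $a^2\sqrt n\to0$ by Lemma 2. Let $B$ be the map of Step 3 above, evaluated at $f_0$.

By (2b) and a random choice of subset, there is $U\subset\partial S$ with
$$
|\{(s,t):s\in U,\ t\in S\setminus U,\ |s-t|<k\}|\gtrsim Nn\beta. \tag{19}
$$
Let $Y$ be $X$ with its entries in $U$ set to zero. We shall show that (17) would let us learn more about $\varepsilon$ from $Y$ than is possible.

**Step 1: resampling the boundary.** Given $Y$, draw $f'=f_0+h_{\varepsilon'}$ from the posterior based on $Y$, independently of $(f,X)$. Then $(f',Y)$ has the same law as $(f,Y)$.

Let $Q_f$ be the Gaussian law of $X_U$ given $Y$ under $f$, with mean $\mu_f$. Its covariance is bounded above and below. Its covariance and regression matrices have $|U|\le n\beta$ rows, and differ from those under $f_0$ by $O(a)$ in operator norm. Since $n\beta a^2\lesssim1$, both $|\mu_f-\mu_{f_0}|$ and the Frobenius distance between the covariances are $O_P(1)$. The same holds for $f'$. Thus $\mathrm{KL}(Q_f\|Q_{f'})=O_P(1)$.

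By (17), $R(f')-\Phi\to0$ when $X_U$ is drawn from $Q_{f'}$. By (I4), this remains true under $Q_f$. Hence $R(f)-R(f')\to0$ in probability.

Given $(f,f',Y)$, this difference is a constant plus $X^TAX$. By (4),
$$
\|A+B(h_\varepsilon-h_{\varepsilon'})\|\lesssim a^2+w^{-\alpha}=o(n^{-1/2}).
$$
By (I3), its conditional variance tends to zero in probability. That variance is at least $c|\{A(Y+\mu_f)\}_U|^2$.

Put $\widetilde Y=Y+\mu_{f_0}$, and define the matrix $J$ by $Jv=\{B(h_v)\widetilde Y\}_U$. It depends only on $Y$. Since $\|A\|\to0$ and $|\widetilde Y|=O_P(\sqrt n)$, we obtain
$$
|J(\varepsilon-\varepsilon')|\to0\quad\text{in probability.} \tag{20}
$$

**Step 2: $J$ has many large singular values.** Since $d\ge2$, we have $\Delta_{2k}^2\lesssim k^2\beta^2\lesssim\beta$. Then (13) gives $\|B(p)\|_F\lesssim\sqrt{n\beta}\,\|p\|_2$ on $\mathcal P_{2k}$. Also $N\log n\lesssim\sqrt n\lesssim n\beta$. Lemma 5, applied in the basis $\varphi_i$, yields
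$$
\mathrm E\|J\|^2\lesssim(a^2/N)\,n\beta=\theta'\beta. \tag{21}
$$
Expanding in $\theta$ and using (5) gives, in operator norm,
$$
B(\varphi_i)=\theta\{H(\chi)^TH(\varphi_i)+H(\varphi_i)^TH(\chi)\}+O(\theta^2)+o(1).
$$
The matrix in braces has non-negative entries. For a pair $(s,t)$ in (19), choose a neighbour $s'\notin S$ of $s$. For $u_i=\pm(s'-t)$, we have $|u_i|\le k$, and the $(s,t)$ entry is at least $2^{-1/2}$.

The regression map $Y\mapsto\mu_{f_0}$ has norm $O(\theta)$. Its contribution to the map $Y\mapsto\{B(\varphi_i)\widetilde Y\}_U$, together with the error above, has squared Frobenius norm $O[\{\theta^4+o(1)\}n\beta]$. For small $\theta$, (19) therefore gives, for every $f$ in the support,
$$
\sum_{|u_i|\le k}\mathrm E_f\big|\{B(\varphi_i)\widetilde Y\}_U\big|^2\gtrsim Nn\beta. \tag{22}
$$
Hence $\mathrm E_f\|J\|_F^2\gtrsim\theta'N\beta$.

By (I3), (21) and Markov's inequality, there is an event $\mathcal A$, determined by $Y$ and of probability at least $c$, on which
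$$
\|J\|_F^2\ge c\theta'N\beta,\qquad\|J\|_F^2\ge cN\|J\|^2 .
$$
These constants do not depend on $\theta'$.

**Step 3: the information bound.** Let $\mathcal B=\mathcal A\cap\{|J(\varepsilon-\varepsilon')|<\frac12\|J\|_F\}$. By (20), $\Pr(\mathcal B)\ge c-o(1)$.

For independent signs $\varepsilon''$ and any fixed $J$ and $x$,
$$
\Pr\big(|J\varepsilon''-x|<\tfrac12\|J\|_F\big)\le2\exp(-c\|J\|_F^2/\|J\|^2)
$$
(Rudelson and Vershynin, 2013, Corollary 2.4). If $\varepsilon'$ were independent of $(\varepsilon,Y)$, the probability of $\mathcal B$ would thus be at most $2e^{-cN}$.

The divergence between these two joint laws is the mutual information of $\varepsilon'$ and $Y$. It is at most $\mathrm E\,\mathrm{KL}(p_f\|p_{f_0})\lesssim na^2=\theta'N$. Now (I4) gives $cN\le C\theta'N+C$. This is false for small $\theta'$, because $N\to\infty$. ∎

### Proof of Theorem 2

On the natural grid, $\Sigma(q)+\Sigma^\circ(q)$ is circulant, and $\Sigma^\circ(q)$ contains the pairs that wrap around the cube. For $q\in\mathcal P_k$ with $k<l/2$, counting these pairs and the non-zero rows gives
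$$
\|\Sigma^\circ(q)\|_F^2=n[q]^2\lesssim\frac{nk}l\|q\|_2^2,\qquad\|\Sigma^\circ(q)\|_*\lesssim\frac{nk}l\|q\|_\infty. \tag{23}
$$
Put $\beta'=K/l$.

*Sufficiency.* If $\alpha>d^2/2$, then NBC holds, $m\beta'\to0$ and $m=O(n^{1/3-c})$. The proof of Theorem 1(a) used padding only for the term $\langle\Sigma^\circ(q)\rangle$ in (9). There $q=-\bar h/\bar f^2+O(\rho^2t^2)$ uniformly. The remainder gives a matrix with operator norm $O(\rho^2t^2)$ and Frobenius norm $O(n^{-c}t^2m^{-1/2})$. Its contribution is negligible by (8), as in Step 3 of Proposition 1.

For the linear part, put $B^\circ(p)=\Sigma^\circ(\bar p/\bar f^2)$ and expand $\bar f^{-2}$ in dyadic pieces. Use (23) for products of degree below $l/2$, and the bound $O(l^{-\alpha}\|p\|_\infty)$ on the operator norm of the rest. For $p\in\mathcal P_{2K}$ this gives
$$
\|B^\circ(p)\|_F\lesssim\sqrt{n\beta'}\,\|p\|_2,\qquad\|B^\circ(p)\|_*\lesssim n\beta'\|p\|_\infty .
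$$
The function $\bar b/\bar f^2$ is $O(\rho)$ uniformly and is bounded in $C^\alpha$. Expanding it from degree $K$ upwards gives $\|B^\circ(b)\|_F\lesssim\sqrt{m\beta'}$. Step 5 of Proposition 1 now applies to $B^\circ$, with $\sigma^2\asymp\beta'$ and mean $O(m\beta')$. So (9) is again negligible.

*Necessity.* The radius $M>0$ is arbitrary, and a Hölder ball contains a small ball of any greater smoothness. It therefore suffices to treat $\alpha=d^2/2$, where $m\beta'\asymp1$. Repeat the proof of Proposition 3 with $k=K$, $f_0=1$ and $U=\{s\in S:s_1<K\}$, and with $\beta'$ in place of $\beta$.

Now $\widetilde Y=Y$, and the linearisation in Step 1 holds with error $O(a^2)=o(n^{-1/2})$ for
$$B(p)=\Sigma(Dp)-\Sigma^\circ(\bar p).$$
By (23), $\|B(p)\|_F\lesssim\sqrt{n\beta'}\,\|p\|_2$ on $\mathcal P_{2K}$, which gives (21).

For (22), take $|u|\le K$ with $u_1\ge K/2$, and $s\in S$ with $s_1<K/2$. The site $t\equiv s-u\pmod l$ lies outside $U$. The $(s,t)$ entry of $B\{\sqrt2\cos(u\cdot\omega)\}$ is $-c_g(u)/\sqrt2$, and $c_g(u)\to1$. There are at least $cNn\beta'$ such choices of $(u,s)$, which gives (22). Step 3 then yields the same contradiction. ∎
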